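\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{Multipoint secant and interpolation methods with nonmonotone line search: global convergence without Lipschitz continuity, sharp regularity and explicit rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Broyden's method and the multipoint secant and interpolation methods, equipped with the Li--Fukushima line search, are known to converge globally and superlinearly when the Jacobian is nonsingular and Lipschitz continuous on a bounded level set. We show that global and R-superlinear convergence hold without the Lipschitz assumption. The convergence is Q-superlinear if the modulus of continuity $\omega$ of the Jacobian at the solution satisfies $\sum_j\omega(1/j!)^2<\infty$. This condition is sharp: for every concave modulus that violates it, there is a system on which none of the methods converges even Q-linearly. In the Lipschitz case, we prove a residual bound of the form $(N/k)^{k/2}$ with an explicit $N$. It is valid at every iteration, for every initial point and nonsingular initial matrix, and it requires no monotonicity.
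\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intr}

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, and suppose that a solution of
\begin{equation}\label{system}
F(x)=0
\end{equation}
is to be found from values of $F$ only. We write $F_k=F(x_k)$ and $F_k'=F'(x_k)$. A quasi-Newton method maintains a substitute $B_k$ for $F_k'$ and sets
\begin{equation}\label{iter}
x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-B_k^{-1}F_k,
\end{equation}
where $\lambda_k$ is a step length. Broyden's method \cite{b65} fits $B_k$ to the last step. The multipoint secant methods of Gay and Schnabel \cite{gs78} and of Burdakov, and the interpolation methods of Burdakov and Felgenhauer, fit it to several previous steps; see \cite{bk17} and the references there.

The direction $p_k$ may point uphill for $\|F(x)\|$, so a special line search is needed. The first one was given by Griewank \cite{g86}. Li and Fukushima \cite{lf00} introduced a nonmonotone backtracking rule and proved that it makes Broyden's method globally and superlinearly convergent. Burdakov and Kamandi \cite{bk17} carried this theorem over to the multipoint secant and interpolation methods. Both papers assume that a level set of $\|F\|$ is bounded, that $F'$ is nonsingular on it, and that $F'$ is Lipschitz continuous on its convex hull. The last assumption enters already in the proof of convergence, where it turns square summability of the steps into square summability of the changes in the Jacobian. Neither paper bounds the number of iterations.

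Weaker smoothness has been studied in the local theory and in minimization. Griewank considered it for the local behaviour of Broyden-like methods \cite{g87} and for BFGS on convex problems \cite{g91}. Recently, An \cite{an26} proved local Q-superlinear convergence of a BFGS scheme when the modulus of continuity of the Hessian satisfies the square-Dini condition $\int_0^1\omega(t)^2t^{-1}dt<\infty$.

Rates of the form $(C/k)^{k/2}$ for Broyden-like methods, with an unspecified $C$, go back to Griewank \cite{g86,g87}. Lin, Ye and Zhang \cite{lyz21} made the constant explicit when $x_0$ is close to a solution and $B_0$ is close to the Jacobian. Global non-asymptotic rates are known for BFGS on strongly convex problems \cite{jjm24,r24}, and for a quasi-Newton extragradient method on monotone equations \cite{jm24}. Their extension to general nonlinear equations is posed as a problem in \cite{ll26}.

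The purpose of this paper is to strengthen the main theorem of \cite{bk17}, and with it that of \cite{lf00}, in three ways.
\begin{enumerate}
\item The Lipschitz assumption can be deleted. The iterates still converge to a solution, and they do so R-superlinearly (Theorem~\ref{thm:global}).
\item The convergence is Q-superlinear if $\sum_j\omega(1/j!)^2<\infty$, where $\omega$ is the modulus of continuity of $F'$ at the solution (Theorem~\ref{thm:Q}). This is strictly weaker than the square-Dini condition, and for $n\ge2$ it is the best possible condition on a concave modulus (Theorem~\ref{thm:sharp}).
\item Under the assumptions of \cite{bk17}, an explicit superlinear bound holds from the first iteration on (Theorem~\ref{thm:rate}).
\end{enumerate}
To our knowledge, all three results are new even for Broyden's method.

Sections~\ref{sec:QN} and~\ref{sec:LS} specify the updates and the algorithm. Section~\ref{sec:conv} contains the convergence theorems, and Section~\ref{sec:example} contains the counterexample. Section~\ref{sec:concl} concludes the paper. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

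\section{Quasi-Newton updates}
\label{sec:QN}

We use the two classes of methods defined in \cite[Algorithms 3 and 4]{bk17}. With $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$, their update is
\begin{equation}\label{update}
B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)c_k^T}{\|c_k\|^2},\qquad c_k=s_k-P_ks_k ,
\end{equation}
where $P_k$ is the orthogonal projector onto a subspace $V_k$ described below. The factor $\theta_k$ normally equals one. Other values serve to keep $B_{k+1}$ nonsingular.

Fix $\sigma\in(0,1)$ and a memory depth $m\in\{1,\ldots,n\}$. The algorithms in \cite{bk17} are stated for $m=n$. Nonzero vectors are called \emph{$\sigma$-safely linearly independent} if, after normalization, their Gram determinant is at least $\sigma^2$. This determinant equals the squared distance from any one of the unit vectors to the span of the others, times the Gram determinant of the others. The latter is at most one, so we have the following property.
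\begin{description}
\item[(G)] Each normalized vector lies at distance at least $\sigma$ from the span of the others.
\end{description}

A \emph{multipoint secant method} starts from $T_0=\emptyset$. At iteration $k$, it selects a set $T_{k+1}\subseteq T_k\cup\{k\}$ that contains $k$ and no index below $k-m+1$, such that $\{s_i\}_{i\in T_{k+1}}$ are $\sigma$-safely linearly independent. It uses
$$
V_k=\mathrm{span}\{s_i:\ i\in T_{k+1},\ i<k\}.
$$

An \emph{interpolation method} starts from $I_0=\{0\}$. At iteration $k$, it selects a set $I_{k+1}\subseteq I_k\cup\{k+1\}$ that contains $k$, $k+1$ and no index below $k-m+1$, such that some $|I_{k+1}|-1$ pairwise differences of the points $\{x_i\}_{i\in I_{k+1}}$ are $\sigma$-safely linearly independent. It uses
$$
V_k=\mathrm{span}\{x_i-x_k:\ i\in I_{k+1},\ i\le k\}.
$$

In both cases $s_k\notin V_k$, so $0<\|c_k\|\le\|s_k\|$. A \emph{restart}, meaning $T_{k+1}=\{k\}$ or $I_{k+1}=\{k,k+1\}$, is always admissible and gives $c_k=s_k$. Restarting at every iteration is Broyden's method.

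The defining property of these methods is that $B_k$ reproduces the retained data:
\begin{equation}\label{memory}
\begin{aligned}
B_ks_i&=y_i &&(i\in T_{k+1},\ i<k),\quad\text{or}\\
B_k(x_i-x_k)&=F_i-F_k &&(i\in I_{k+1},\ i\le k),
\end{aligned}
\end{equation}
respectively. The proof in \cite{bk17} relies on \eqref{memory}, and we regard it as part of the definition. If $\theta_k=1$, it passes automatically to the next iteration, because $B_{k+1}=B_k$ on $V_k$ and $B_{k+1}s_k=y_k$. After a step with $\theta_k\ne1$, it can be ensured by a restart. For Broyden's method it is no restriction, whatever the values of $\theta_k$.

\section{Quasi-Newton algorithms with Li--Fukushima line search}
\label{sec:LS}

Let $\{\eta_k\}$ be a positive sequence with $\eta=\sum_k\eta_k<\infty$. The acceptance test of \cite{lf00} is
\begin{equation}\label{test}
\|F(x_k+\lambda p_k)\|\le(1+\eta_k)\|F_k\|-\sigma_1\|\lambda p_k\|^2 .
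\end{equation}
By continuity, every small $\lambda>0$ passes it when $F_k\neq0$. The algorithm studied in \cite{bk17} reads as follows.

\begin{tabbing}
\rule{\textwidth}{1pt}\\
{\bf Algorithm~1} \ Quasi-Newton method with nonmonotone backtracking.\\
\rule{\textwidth}{0.5pt}\\
\hspace{0.5cm}\=\hspace{0.5cm}\=\kill
\textbf{Given:} $x_0$, nonsingular $B_0$, $\sigma_1,\sigma_2>0$, $\beta,\rho,\bar\theta\in(0,1)$ and $\{\eta_k\}$.\\
\textbf{for} $k=0,1,\ldots$, as long as $F_k\ne0$, \textbf{do}\\
\> $p_k\leftarrow-B_k^{-1}F_k$.\\
\> \textbf{if} $\|F(x_k+p_k)\|\le\rho\|F_k\|-\sigma_2\|p_k\|^2$ \textbf{then} $\lambda_k\leftarrow1$\\
\> \textbf{else} $\lambda_k\leftarrow$ the first of $1,\beta,\beta^2,\ldots$ that passes \eqref{test}.\\
\> Obtain $x_{k+1}$ from \eqref{iter}, and select $V_k$ as in Section~\ref{sec:QN}.\\
\> Apply \eqref{update} with $|\theta_k-1|\le\bar\theta$ such that $B_{k+1}$ is nonsingular.\\
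\textbf{end (for)}\\
\rule{\textwidth}{0.5pt}
\end{tabbing}

If the algorithm stops, it has solved \eqref{system}. We therefore assume that $F_k\ne0$, and hence $s_k\ne0$, for all $k$.

\section{Convergence analysis}
\label{sec:conv}

In this section, $\{x_k\}$ is generated by Algorithm~1 with any method of Section~\ref{sec:QN}. Let
$$
\Omega=\{x:\ \|F(x)\|\le e^\eta\|F_0\|\},
$$
and let $D$ be the closed convex hull of $\Omega$. We use the constants
$$
\nu=1-\bar\theta^2,\qquad \gamma=\frac m\sigma,\qquad S=\frac{e^\eta\|F_0\|}{\min\{\sigma_1,\sigma_2\}}
$$
and the sequences
$$
f_k=\|F_k\|\prod_{i\ge k}(1+\eta_i),\qquad q_k=\frac{f_{k+1}}{f_k},\qquad
\zeta_k=\frac{\|y_k-B_ks_k\|}{\|s_k\|}.
$$
Clearly, $\|F_k\|\le f_k\le e^\eta\|F_k\|$. As is usual in such estimates (see, e.g., \cite{lyz21}), rates will be derived from the inequality of arithmetic and geometric means:
\begin{equation}\label{amgm}
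f_K\le f_0\left(\frac{Q_K}{K}\right)^{K/2},\qquad\text{where}\quad Q_K=\sum_{k<K}q_k^2 .
\end{equation}

The four lemmas below require nothing of $F$ beyond continuous differentiability. The first is a variant of two lemmas in \cite{lf00}.

\begin{lem}\label{lem:basic}
For all $k$, we have $q_k\le1$, $x_k\in\Omega$ and $\sum_{i\ge k}\|s_i\|^2\le Sf_k/f_0$.
\end{lem}
\begin{pf}
Let $\sigma_0=\min\{\sigma_1,\sigma_2\}$. Either acceptance test gives $\|F_{k+1}\|\le(1+\eta_k)\|F_k\|-\sigma_0\|s_k\|^2$, and so $f_{k+1}\le f_k-\sigma_0\|s_k\|^2$. The assertions follow from this and $f_0\le e^\eta\|F_0\|=\sigma_0S$.
\qed\end{pf}

The next lemma describes the line search without any bound on $B_k$ or $B_k^{-1}$. Let $\mu_k$ be the smallest singular value of $F_k'$, and put
\begin{align*}
\delta_k&=\max\{\|F'(x)-F_k'\|:\ x\in D,\ \|x-x_k\|\le\|s_k\|/\beta\},\\
h_k&=2\zeta_k+3\delta_k+\sigma_1\|s_k\|/\beta .
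\end{align*}

\begin{lem}\label{lem:ls}
If $h_k<\mu_k$, then $\lambda_k=1$. Moreover, $\mu_kq_k\le h_k$ for all $k$.
\end{lem}
\begin{pf}
Since $q_k\le1$, we may assume $h_k<\mu_k$. From $B_ks_k=-\lambda_kF_k$ and $\|y_k-F_k's_k\|\le\delta_k\|s_k\|$, we get
\begin{equation}\label{two}
\|F_k's_k+\lambda_kF_k\|\le(\zeta_k+\delta_k)\|s_k\|,\qquad
\lambda_k\|F_k\|\ge(\mu_k-\zeta_k-\delta_k)\|s_k\|.
\end{equation}
Suppose that $\lambda_k<1$. Then $\lambda_k/\beta\le1$, and this trial value failed \eqref{test}. Let $t$ be the largest number in $[1,1/\beta]$ with $x_k+ts_k\in D$. It exists because $x_{k+1}\in D$. By \eqref{two},
\begin{align*}
\|F(x_k+ts_k)\|&\le\|F_k+tF_k's_k\|+t\delta_k\|s_k\|\\
&\le(1-t\lambda_k)\|F_k\|+t(\zeta_k+2\delta_k)\|s_k\|\\
&\le\|F_k\|-t(\mu_k-2\zeta_k-3\delta_k)\|s_k\|
<\|F_k\|-t\sigma_1\|s_k\|^2/\beta .
\end{align*}
Thus $x_k+ts_k$ is an interior point of $\Omega$, which forces $t=1/\beta$. The last inequality then says that $\lambda_k/\beta$ passes \eqref{test}, a contradiction.

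Hence $\lambda_k=1$ and $F_{k+1}=y_k-B_ks_k$. Therefore $\|F_{k+1}\|\le h_k\|s_k\|/2$, while \eqref{two} gives $\|F_k\|\ge\mu_k\|s_k\|/2$. It remains to note that $q_k\le\|F_{k+1}\|/\|F_k\|$.
\qed\end{pf}

To estimate $\zeta_k$, we use the Frobenius norm argument that originates in \cite{bdm73}. In \cite{lf00,bk17}, $B_k$ is compared with matrices that satisfy the secant equations exactly. We allow arbitrary comparison matrices, and their secant errors enter only through a sum of squares. Let $C_k$ be the convex hull of the points $x_i$ with $\max\{0,k-m+1\}\le i\le k+1$.

\begin{lem}\label{lem:key}
Let $A_0,A_1,\ldots$ be any $n\times n$ matrices, and let $\varepsilon_k=\max_{x\in C_k}\|F'(x)-A_k\|$. Then, for all $K\ge1$,
$$
\Big(\sum_{k<K}\zeta_k^2\Big)^{1/2}\le\frac4\nu\left[\|B_0-A_0\|_F+\sum_{k<K}\|A_{k+1}-A_k\|_F
+\gamma\Big(\sum_{k<K}\varepsilon_k^2\Big)^{1/2}\right].
$$
\end{lem}
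\begin{pf}
Fix $k$. Define a linear map $Y$ on $V_k\oplus\mathrm{span}\{s_k\}$ by $Y=B_k$ on $V_k$ and $Ys_k=y_k$. In both classes of methods, this space has a $\sigma$-safely linearly independent basis $\Delta x_1,\ldots,\Delta x_\ell$, $\ell\le m$, made of differences of iterates lying in $C_k$. By \eqref{memory}, $Y\Delta x_j$ is the corresponding difference of values of $F$. The mean value inequality gives $\|(Y-A_k)\Delta x_j\|\le\varepsilon_k\|\Delta x_j\|$.

Let $u=c_k/\|c_k\|$. By (G), the coordinates of $u$ in the normalized basis are at most $1/\sigma$ in absolute value. Hence the vectors
$$
d=(Y-A_k)u,\qquad r=(B_k-Y)u=\frac{B_ks_k-y_k}{\|c_k\|}
$$
satisfy $\|d\|\le\gamma\varepsilon_k$ and $\|r\|\ge\zeta_k$. We have $B_{k+1}=B_k-\theta_kru^T$ and $(B_k-A_k)u=r+d$. Since $0<\theta_k<2$ and $\theta_k(2-\theta_k)\ge\nu$,
\begin{align}
\|B_{k+1}-A_k\|_F^2-\|B_k-A_k\|_F^2&=-\theta_k(2-\theta_k)\|r\|^2-2\theta_kr^Td\nonumber\\
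&\le-\nu\|r\|^2+4\|r\|\|d\|
\le-\frac\nu2\zeta_k^2+\frac{8\gamma^2}{\nu}\varepsilon_k^2 .\label{onestep}
\end{align}
For $0\le k\le K$, put
$$
X_k=\Big(\|B_k-A_k\|_F^2+\frac\nu2\sum_{i<k}\zeta_i^2+\frac{8\gamma^2}{\nu}\sum_{k\le i<K}\varepsilon_i^2\Big)^{1/2}.
$$
If $A_{k+1}$ is replaced by $A_k$ in the first term of $X_{k+1}$, the result is at most $X_k$, by \eqref{onestep}. The triangle inequality therefore gives $X_{k+1}\le X_k+\|A_{k+1}-A_k\|_F$. Summing over $k<K$ and multiplying by $\sqrt{2/\nu}\le4/\nu$ proves the lemma.
\qed\end{pf}

This freedom is what removes the Lipschitz assumption: $B_k$ can be compared with a smooth approximation of $F'$.

\begin{lem}\label{lem:mean}
If $\{x_k\}$ is bounded, then $K^{-1}\sum_{k<K}h_k^2\to0$.
\end{lem}
\begin{pf}
By Lemma~\ref{lem:basic}, $s_k\to0$. Since $F'$ is uniformly continuous on bounded sets, $\delta_k\to0$. It remains to treat $\zeta_k$. For each fixed $J$, the Cauchy--Schwarz inequality gives
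$$
\limsup_{K\to\infty}\frac1{\sqrt K}\sum_{k<K}\|s_k\|\le\Big(\sum_{k\ge J}\|s_k\|^2\Big)^{1/2},
$$
so $\sum_{k<K}\|s_k\|=o(\sqrt K)$.

Let $\varepsilon>0$, and take a closed ball containing all iterates. By the Weierstrass theorem, there is a matrix $G(x)$ with polynomial entries such that $\|G(x)-F'(x)\|\le\varepsilon$ on this ball. Put $A_k=G(x_k)$. As $G$ is Lipschitz continuous on the ball, $\sum_{k<K}\|A_{k+1}-A_k\|_F=o(\sqrt K)$. As the diameter of $C_k$ tends to zero, $\limsup\varepsilon_k\le\varepsilon$. Lemma~\ref{lem:key} yields
$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}\zeta_k^2\le\Big(\frac{4\gamma\varepsilon}{\nu}\Big)^2,
$$
and $\varepsilon$ was arbitrary.
\qed\end{pf}

The main theorem of \cite{bk17} asserts superlinear convergence to a solution under the following assumptions.
\begin{description}
\item[A1.] $\Omega$ is bounded.
\item[A2.] $F'$ is Lipschitz continuous on the convex hull of $\Omega$.
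\item[A3.] $F'$ is nonsingular at every point of $\Omega$.
\end{description}
The solution is called unique in \cite{bk17}. We do not claim this, since $F(x)=x^2-1$ satisfies A1--A3 when $e^\eta|F_0|<1$. Our first theorem dispenses with A2, and it also says what can happen without A3.

\begin{thm}\label{thm:global}
Let $F$ be continuously differentiable and $\{x_k\}$ be bounded. Then exactly one of the following holds.
\begin{itemize}
\item[(a)] The iterates converge to a solution $x^*$ of \eqref{system} with nonsingular $F'(x^*)$, and $\|x_k-x^*\|^{1/k}\to0$.
\item[(b)] $K^{-1}\sum_{k<K}\mu_k^2\to0$.
\end{itemize}
In particular, A1 and A3 imply (a).
\end{thm}
\begin{pf}
Clearly, (a) excludes (b). Assume that (b) fails. If the nonincreasing sequence $\{f_k\}$ had a positive limit, then $q_k\to1$, and Lemmas~\ref{lem:ls} and~\ref{lem:mean} would give (b). Hence $F_k\to0$.

Since $\mu_k$ does not tend to zero, $\{x_k\}$ has a limit point $x^*$ with nonsingular $F'(x^*)$. It is an isolated zero of $F$. For each small $t>0$, the shell $t\le\|x-x^*\|\le2t$ contains no zero of $F$, and hence only finitely many iterates. As $s_k\to0$, the sequence crosses this shell only finitely often. Thus $x_k\to x^*$.

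Consequently, there is a constant $C$ such that, for all large $k$,
\begin{equation}\label{equiv}
q_k\le Ch_k,\qquad C^{-1}f_k\le\|x_k-x^*\|\le Cf_k .
\end{equation}
Lemma~\ref{lem:mean} gives $Q_K=o(K)$, and (a) follows from \eqref{amgm}.

Under A1 and A3, the iterates lie in the compact set $\Omega$ and $\inf_k\mu_k>0$, so (b) is impossible.
\qed\end{pf}

For Q-superlinear convergence, a little regularity at the single point $x^*$ is enough.

\begin{thm}\label{thm:Q}
In case (a) of Theorem~\ref{thm:global}, suppose that $\|F'(x)-F'(x^*)\|\le\omega(\|x-x^*\|)$ near $x^*$, where $\omega$ is nondecreasing and
\begin{equation}\label{cond}
\sum_{j=1}^\infty\omega(1/j!)^2<\infty .
\end{equation}
Then $\lambda_k=1$ for all large $k$, and
$$
\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty .
$$
In particular, the convergence is Q-superlinear.
\end{thm}
\begin{pf}
Let $R_k=(3/\beta)\max_{x\in C_k}\|x-x^*\|$, and take $A_k=F'(x^*)$ in Lemma~\ref{lem:key}. For large $k$, we have $\varepsilon_k\le\omega(R_k)$ and $\delta_k\le2\omega(R_k)$. Together with Lemma~\ref{lem:basic} and \eqref{equiv}, this gives a constant $C'$ with
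\begin{equation}\label{boot}
Q_K+\sum_{k<K}h_k^2\le C'\Big(1+\sum_{k<K}\omega(R_k)^2\Big),\qquad K\ge1 .
\end{equation}
We use this inequality twice.

By Theorem~\ref{thm:global}, $R_k\le e^{-k}\le1/\lfloor\sqrt k\rfloor!$ for large $k$. The terms of \eqref{cond} are nonincreasing, so $\omega(1/j!)^2=O(1/j)$. Hence $\omega(R_k)^2=O(k^{-1/2})$, and \eqref{boot} gives $Q_K=O(\sqrt K)$.

Now \eqref{amgm} and \eqref{equiv} show that $\ln\|x_k-x^*\|\le-\frac14k\ln k+O(k)$. Therefore $R_k\le k^{-k/5}\le1/\lfloor k/5\rfloor!$ for large $k$. By \eqref{cond}, $\sum_k\omega(R_k)^2<\infty$. Then \eqref{boot} shows that $\sum_kq_k^2$ and $\sum_kh_k^2$ are finite. The assertions follow from \eqref{equiv} and Lemma~\ref{lem:ls}.
\qed\end{pf}

The square-Dini condition is equivalent to $\sum_j\omega(2^{-j})^2<\infty$, so it implies \eqref{cond}. The converse is false. If
$$
\omega(t)=\big(\ln(1/t)\big)^{-1/2}\big(\ln\ln(1/t)\big)^{-p}
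$$
for small $t$, then \eqref{cond} holds exactly when $p>0$, whereas the square-Dini condition needs $p>1/2$.

We turn to the explicit bound. Its hypotheses follow from A1--A3, but they do not require $\Omega$ to be bounded.

\begin{thm}\label{thm:rate}
Let $L,\mu>0$ be such that $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ on $D$ and $\|F'(x)^{-1}\|\le1/\mu$ on $\Omega$. Put
$$
b=\frac{8L\sqrt S}{\nu\mu},\qquad
a=\frac{8\|B_0-F_0'\|_F}{\nu\mu}+\frac{\sigma_1\sqrt S}{\beta\mu}+\Big(\gamma m+\frac1\beta\Big)b,
$$
and $N=\big(1+4(a+3b)^2\big)e^{64b^2}$. Then $\{x_k\}$ converges to a solution, at most $N$ iterations have $\lambda_k<1$, and
\begin{equation}\label{rate}
\|F_k\|\le e^\eta\|F_0\|\left(\frac Nk\right)^{k/2}\qquad\text{for all }k\ge1 .
\end{equation}
\end{thm}
\begin{pf}
Define
$$
\pi_k=\frac1{\sqrt S}\sum_{i<k}\|s_i\|,\qquad W_k=\frac1\mu\Big(\sum_{i<k}h_i^2\Big)^{1/2}.
$$
By Lemma~\ref{lem:ls}, $Q_k\le W_k^2$. Take $A_k=F_k'$ in Lemma~\ref{lem:key}. Then $\|A_{k+1}-A_k\|_F\le L\|s_k\|$, and $\varepsilon_k$ is at most $L$ times the sum of $\|s_i\|$ over $\max\{0,k-m+1\}\le i\le k$. Hence $\sum_k\varepsilon_k^2\le L^2m^2S$. Also, $h_k\le2\zeta_k+(3L+\sigma_1)\|s_k\|/\beta$. Minkowski's inequality now gives
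\begin{equation}\label{W}
W_k\le a+b\pi_k .
\end{equation}

We first find an index at which the path is short. Hardy's inequality \cite{hlp52} states that
$$
\sum_{j\ge1}\Big(\frac{\xi_1+\cdots+\xi_j}{j}\Big)^2\le4\sum_{j\ge1}\xi_j^2
$$
for nonnegative $\xi_j$. With Lemma~\ref{lem:basic}, it gives $\sum_{j\ge1}(\pi_j/j)^2\le4$. Let $K_0=\lceil16(a+3b)^2\rceil$. If $b\pi_j>\sqrt j/4$ for all $K_0\le j<K$, then
$$
\ln\frac K{K_0}\le\sum_{j=K_0}^{K-1}\frac1j\le16b^2\sum_{j\ge1}\Big(\frac{\pi_j}{j}\Big)^2\le64b^2 .
$$
So there is a first index $K\ge K_0$ with $b\pi_K\le\sqrt K/4$, and it satisfies $K\le K_0e^{64b^2}\le4N$.

Next we show by induction that $\pi_k\le\pi_K+3$ for all $k\ge K$. Assume that $\pi_j\le\pi_K+3$ for $K\le j\le k$. For these $j$, \eqref{W} gives
\begin{equation}\label{Wj}
W_j\le a+3b+\sqrt K/4\le\sqrt K/2 .
\end{equation}
Then $f_j\le2^{-j}f_0$ by \eqref{amgm}, and $\|s_j\|\le2^{-j/2}\sqrt S$ by Lemma~\ref{lem:basic}. Hence $\pi_{k+1}\le\pi_K+\sum_{j\ge1}2^{-j/2}<\pi_K+3$, as required.

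The path thus has finite length, so $\{x_k\}$ converges. Moreover, \eqref{Wj} holds for all $j\ge K$, so $\sum_kh_k^2/\mu^2\le K/4\le N$. Now \eqref{amgm} gives \eqref{rate}. By Lemma~\ref{lem:ls}, each iteration with $\lambda_k<1$ contributes at least one to the last sum.
\qed\end{pf}

The exponential factor in $N$ is controlled by the line search parameters. It is at most $e$ whenever $\sigma_1,\sigma_2\ge e^\eta\|F_0\|\,(64L/(\nu\mu))^2$. If both parameters equal this value, then $b=1/8$ and
$$
N=O\left(1+\frac{\|B_0-F_0'\|_F^2}{\mu^2}+\frac{L^2\|F_0\|^2}{\mu^4}\right),
$$
with a constant that depends only on $\beta$, $\eta$, $\bar\theta$, $\sigma$ and $m$. For Broyden's method one may take $m=1$, and then the dimension does not appear explicitly.

\section{A counterexample}
\label{sec:example}

We now show that \eqref{cond} cannot be weakened. As in other counterexamples for quasi-Newton methods (see, e.g., \cite{llw26}), we first construct a trajectory and then fit a mapping to it. The idea is to let many small secant errors accumulate in $B_k$ along a direction that the steps avoid, and then to take a step that exposes the accumulated error.

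For the moment, $F_k$ and $y_k$ are just vectors in $\mathbb{R}^2$. We choose $y_k$ freely and apply Broyden's recursion
\begin{equation}\label{rec}
s_k=-B_k^{-1}F_k,\quad F_{k+1}=F_k+y_k,\quad B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}.
\end{equation}
For $t,\kappa>0$, we say that $(F_k,B_k)$ has \emph{type} $(t,\kappa)$ if
$$
F_k=-te_1,\qquad B_k=I+\kappa e_1e_2^T
$$
for some orthonormal basis $e_1,e_2$. In this case $s_k=te_1$.

Fix $M=24/\sigma$ and $\kappa_0\in(0,1]$. Let $(F_0,B_0)$ have type $(t,\kappa)$ with $\kappa\in[\kappa_0,M+1]$. We write column vectors as pairs of coordinates in the basis $e_1,e_2$. A \emph{cycle of amplitude} $\alpha\in(0,1)$ consists of four steps of \eqref{rec} with
$$
y_0=s_0+t\alpha\,(1-w,-\tau),\qquad y_i=s_i\quad(i=1,2,3),\qquad w=\kappa\tau .
$$
The number $\tau$ is chosen as follows.
\begin{itemize}
\item If $\kappa<M$, then $\tau=\alpha/(4\kappa)$. We call this a \emph{growth cycle}.
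\item If $\kappa\ge M$, put $r=1-\sqrt\alpha$ and let $\tau\in(-1/\kappa,0)$ solve $\kappa\tau/(1+\tau^2)=-r/(1+r)$. A solution exists because the left-hand side is below $-1/2$ at $\tau=-1/\kappa$. We call this a \emph{reflection cycle}.
\end{itemize}
In this section, the constants in $O(\cdot)$ depend only on $\kappa_0$ and $M$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants of this kind.

\begin{lem}\label{lem:cycle}
If $\alpha$ is small enough, depending only on $\kappa_0$ and $M$, then $B_1,\ldots,B_4$ are nonsingular, $(F_4,B_4)$ has some type $(t',\kappa')$, and the following hold.
\begin{itemize}
\item[(i)] $\alpha^5t\le t'\le\alpha t$, and the lines spanned by $F_4$ and $e_1$ make an angle $O(\alpha)$.
\item[(ii)] In a growth cycle, $\kappa'-\kappa\asymp\alpha^2$. In a reflection cycle, $\kappa-1<\kappa'<\kappa$.
\item[(iii)] $|e_2^TF_i|\le(1/M+O(\alpha))\|F_i\|$ for $0\le i\le3$.
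\item[(iv)] $\|F_{i+1}\|=O(\alpha)\|F_i\|$ for $0\le i\le3$, except for $i=1,2$ in a reflection cycle. There, $\|F_2\|\le\|F_1\|/2$ and $\|F_3+rF_2\|=O(\alpha)\|F_2\|$.
\end{itemize}
\end{lem}
\begin{pf}
Let $E_i=B_i-I$ and $\bar t=t\alpha/(1+\alpha)$. The first step gives
$$
E_1=\begin{pmatrix}\alpha(1-w)&\kappa\\-\alpha\tau&0\end{pmatrix},\qquad
F_1=t\alpha\,(1-w,-\tau),\qquad s_1=-\bar t\,(1,-\tau),
$$
with $\det B_1=1+\alpha$. For $i=1,2,3$, we have
$$
F_{i+1}=F_i+s_i=-E_is_i,\qquad E_{i+1}=E_i\big(I-s_is_i^T/\|s_i\|^2\big).
$$
Define $z=(\tau,1)/(1+\tau^2)$ and
\begin{align*}
g&=-E_1(1,-\tau)=\big(w-\alpha(1-w),\ \alpha\tau\big),\\
v&=E_1(\tau,1)=\big(\kappa+\alpha\tau(1-w),\ -\alpha\tau^2\big).
\end{align*}
Then $F_2=-\bar tg$ and $E_2=vz^T$, and direct computation gives
$$
z^Tv=\frac{w(1-\alpha\tau^2)}{1+\tau^2},\qquad z^Tg=\frac{\tau w(1+\alpha)}{1+\tau^2}.
$$
Put $\chi=z^Tg/(1+z^Tv)$ and $u=g-\chi v$. By the Sherman--Morrison formula, $s_2=\bar tu$ and $F_3=-\bar t\chi v$. Let $z_1$ be the projection of $z$ onto $u^\perp$, and let $z_2$ be the projection of $z_1$ onto $v^\perp$. Then
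$$
E_3=vz_1^T,\qquad s_3=-\frac{F_3}{1+z_1^Tv},\qquad F_4=\frac{z_1^Tv}{1+z_1^Tv}F_3,\qquad E_4=vz_2^T .
$$
The denominators $1+z^Tv=\det B_2$ and $1+z_1^Tv=\det B_3$ are shown below to be positive, and $\det B_4=1$. Since $F_4$ is parallel to $v$ and $z_2\perp v$, the new pair has type $(t',\kappa')$ with $t'=\|F_4\|$ and $\kappa'=\|v\|\|z_2\|$, provided that these are nonzero.

Let $\varphi_1,\varphi_2,\varphi_3\in(-\pi/2,\pi/2]$ be the inclinations of the lines spanned by $(1,-\tau)$, $u$ and $v$. The vector $z$ is normal to the first line, and $\|z\|=\cos\varphi_1$. Therefore
\begin{equation}\label{angles}
\begin{aligned}
\kappa'&=\|v\|\cos\varphi_1\,|\cos(\varphi_2-\varphi_1)\cos(\varphi_3-\varphi_2)|,\\
|z_1^Tv|&=\|v\|\cos\varphi_1\,|\cos(\varphi_2-\varphi_1)\sin(\varphi_3-\varphi_2)|.
\end{aligned}
\end{equation}

\emph{Growth cycle.} Here $w=\alpha/4$, $\tau\asymp\alpha$, $z^Tv=O(\alpha)$ and $\chi\asymp\alpha^2$. We have $v=(\kappa+\alpha\tau,0)+O(\alpha^3)$, and both $g$ and $u$ have the form $\big(-\frac34\alpha+O(\alpha^2),\ \alpha\tau+O(\alpha^5)\big)$. Hence
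$$
\varphi_1=-\tau+O(\alpha^3),\qquad\varphi_2=-\tfrac43\tau+O(\alpha^2),\qquad\varphi_3=O(\alpha^3).
$$
From \eqref{angles} and $\alpha=4\kappa\tau$, we obtain $|z_1^Tv|\asymp\alpha$ and
$$
\kappa'=\kappa+\alpha\tau-\frac{\kappa\tau^2}{2}\Big(1+\frac19+\frac{16}9\Big)+O(\alpha^3)
=\kappa+\frac{23}{9}\kappa\tau^2+O(\alpha^3).
$$
Also, $\|F_i\|\asymp t\alpha^i$ for $0\le i\le4$, and each of these vectors has slope $O(\alpha)$. This proves (i)--(iv).

\emph{Reflection cycle.} Here $|\tau|<1/M$ and, for small $\alpha$, $-0.6\le w\le-0.4$. The choice of $\tau$ gives $1+z^Tv=1/(1+r)+O(\alpha)$ and $\chi=-r\tau+O(\alpha)$. Up to errors $O(\alpha)$,
$$
g=(w,0),\qquad v=(\kappa,0),\qquad\chi v=(-rw,0),\qquad u=((1+r)w,0).
$$
Thus $\|F_3+rF_2\|=O(\alpha)\|F_2\|$ and $\|F_2\|/\|F_1\|\le|w|/(1+|w|)+O(\alpha)\le1/2$. The slope of $F_1$ is at most $1/M$ in absolute value. The slopes of $F_2$ and $F_3$, and the angles $\varphi_2$ and $\varphi_3$, are $O(\alpha)$. Next,
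$$
|\det[u\ \ v]|=|\det[g\ \ v]|=(1+\tau^2)|\det E_1|=(1+\tau^2)\alpha|w| ,
$$
so $|\sin(\varphi_3-\varphi_2)|\asymp\alpha$. By \eqref{angles}, $|z_1^Tv|\asymp\alpha$, whence $t'\asymp t\alpha^2$. Finally, $\kappa'=\kappa\cos^2\varphi_1+O(\alpha)$, that is,
$$
\kappa-\kappa'=\frac{w^2}{\kappa(1+\tau^2)}+O(\alpha)\in(0,1).
$$
This proves (i)--(iv) in the second case.
\qed\end{pf}

\begin{thm}\label{thm:sharp}
Let $n\ge2$, and fix $\sigma$, $m$, $\sigma_1$, $\sigma_2$, $\beta$, $\rho$ and $\{\eta_k\}$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$ and $\sum_j\omega(1/j!)^2=\infty$. Then there are a continuously differentiable $F$, a point $x_0$ and a matrix $B_0$ with the following properties.
\begin{itemize}
\item[(a)] $F(0)=0$, $F'(0)=I$ and, for all $x,y\in\mathbb{R}^n$,
$$
\|F'(x)-I\|\le1/2,\qquad\|F'(x)-F'(y)\|\le\omega(\|x-y\|).
$$
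In particular, A1 and A3 hold.
\item[(b)] With $\theta_k\equiv1$, all methods of Section~\ref{sec:QN} generate the same sequence $x_k\to0$ in Algorithm~1. All $B_k$ are nonsingular, and $\lambda_k\equiv1$.
\item[(c)] Along a subsequence, $\|x_{k+1}+x_k\|/\|x_k\|\to0$. Hence the convergence is not Q-linear in any norm.
\end{itemize}
The triple $(F,x_0,B_0)$ can be chosen with $\|x_0\|$ and $\|B_0-I\|$ arbitrarily small.
\end{thm}
\begin{pf}
It suffices to obtain the modulus $C\omega$ in (a) with $C$ depending only on $n$, because $\omega$ may be replaced by $\omega/C$. Divergence of the series implies $\omega(t)>0$ for $t>0$.

Start \eqref{rec} from a pair of type $(t_0,\kappa_0)$. The number $t_0\le1$ is taken as small as the estimates below require. Given $(F_{4j},B_{4j})$ of type $(t_j,\kappa_j)$, perform a cycle of amplitude $\alpha_j=\omega(t_j)$. By Lemma~\ref{lem:cycle}, $t_{j+1}\le t_j/2$, $\alpha_j\le\alpha_0$ and $\kappa_j\in[\kappa_0,M+1]$ for all $j$. So the process continues indefinitely.

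\emph{Step 1: there are infinitely many reflection cycles.} Each integer $i$ with $1/i!\le t_0$ determines an index $j$ by $t_{j+1}<1/i!\le t_j$, and then $\omega(1/i!)\le\alpha_j$. Call such an $i$ heavy if $\omega(1/i!)>1/i$. For a heavy $i$, Lemma~\ref{lem:cycle}(i) gives
$$
t_{j+1}\ge\alpha_j^5t_j>\frac{1}{i^5\,i!}\ge\frac1{(i+5)!}.
$$
Hence at most five heavy integers share the same $j$, and
$$
\infty=\sum_{i\ge1:\ 1/i!\le t_0}\omega(1/i!)^2\le\sum_{i\ge1}\frac1{i^2}+5\sum_j\alpha_j^2 .
$$
If all but finitely many cycles were growth cycles, Lemma~\ref{lem:cycle}(ii) would now give $\kappa_j\to\infty$, which is false.

\emph{Step 2: the points.} By Lemma~\ref{lem:cycle}(iv), $\|F_k\|$ decreases, so $\sum_k\|F_k\|\le4\sum_jt_j<\infty$. Each $s_k$ equals $-F_k$ or $y_k$, so $\|s_k\|\le2\|F_k\|$. Define $x_k=-\sum_{i\ge k}s_i$. We have $F_k=-\sum_{i\ge k}y_i$. The difference $y_i-s_i$ vanishes unless $i=4j$, in which case its norm is at most $2t_j\alpha_j$. Since $t_j\le\|F_k\|$ for $4j\ge k$,
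\begin{equation}\label{close}
\|F_k-x_k\|\le4\|F_k\|\,\omega(\|F_k\|)\le4\alpha_0\|F_k\|.
\end{equation}
Let $i>k$. By Lemma~\ref{lem:cycle}(iv), either $\|F_i\|\le\|F_k\|/2$, or $i=k+1$ and $\|F_i+F_k\|=O(\sqrt{\alpha_0})\|F_k\|$. In both cases $\|F_i-F_k\|\ge\|F_k\|/2$. With \eqref{close}, this gives
\begin{equation}\label{sep}
\|x_i-x_k\|\ge\|F_k\|/3,\qquad i>k .
\end{equation}
If cycle $j$ is a reflection cycle and $k=4j+2$, then Lemma~\ref{lem:cycle}(iv) and \eqref{close} give $\|x_{k+1}+x_k\|=O(\sqrt{\alpha_j})\|x_k\|$. As $\alpha_j\to0$, Step~1 yields (c).

\emph{Step 3: the mapping.} Regard $\mathbb{R}^2$ as a subspace of $\mathbb{R}^n$, and extend each $B_k$ by the identity on its orthogonal complement. Then \eqref{rec} remains valid. Fix a smooth function $\psi$ supported in the unit ball of $\mathbb{R}^n$, with $\psi(0)=1$, and put
$$
F(x)=x+\sum_kG_k(x),\qquad G_k(x)=\psi\Big(\frac{8(x-x_k)}{\|F_k\|}\Big)(F_k-x_k).
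$$
By \eqref{close} and \eqref{sep}, the supports of the $G_k$ are disjoint and avoid the origin. By \eqref{close}, there is a constant $C_\psi$ such that $\|G_k'(x)\|\le C_\psi\,\omega(\|F_k\|)$ and
$$
\|G_k'(x)-G_k'(y)\|\le C_\psi\,\omega(\|F_k\|)\min\Big\{1,\frac{\|x-y\|}{\|F_k\|}\Big\}\le C_\psi\,\omega(\|x-y\|).
$$
The last inequality uses the monotonicity and concavity of $\omega$. As the supports are disjoint, the series and its derivative converge uniformly. Thus $F$ is continuously differentiable, $F(x_k)=F_k$, $F(0)=0$, $F'(0)=I$ and $\|F'(x)-I\|\le C_\psi\alpha_0\le1/2$. At most two terms contribute to $F'(x)-F'(y)$, so $F'$ has the modulus $2C_\psi\omega$. This proves (a).

\emph{Step 4: Algorithm~1 follows the trajectory.} Since $\|s_k\|\le2\|F_k\|$, the unit step passes \eqref{test} whenever
$$
\|F_{k+1}\|/\|F_k\|\le1-4\sigma_1\|F_k\| .
$$
The ratio on the left is at most $1/2$, unless $k=4j+2$ in a reflection cycle. In that case it is $1-\sqrt{\alpha_j}+O(\alpha_j)$, while $\|F_k\|=O(\alpha_j)$. So the inequality holds for all $k$ if $t_0$ is small.

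It remains to check that $c_k=s_k$. Let $4j\le k\le4j+3$, and let $e_1,e_2$ be the basis of cycle $j$. Parts (iii) and (iv) of Lemma~\ref{lem:cycle} give $|e_2^TF_i|\le(1/M+O(\alpha_0))\|F_k\|$ for all $i\ge k$. By \eqref{close} and \eqref{sep},
$$
|e_2^T(x_i-x_k)|\le\big(6/M+O(\alpha_0)\big)\|x_i-x_k\|,\qquad i>k .
$$
By Lemma~\ref{lem:cycle}(i), the line spanned by $e_1$ turns by $O(\alpha_0)$ from one cycle to the next. Hence, for any two differences formed from $n+1$ consecutive points $x_i$, the sine of the angle between them is at most $12/M+O(n\alpha_0)<\sigma$. In view of (G), the only admissible sets are $T_{k+1}=\{k\}$ and $I_{k+1}=\{k,k+1\}$. By induction on $k$, every method reproduces \eqref{rec}, which proves (b).

Finally, $\|B_0-I\|=\kappa_0$ and $\|x_0\|\le2t_0$, and both can be made arbitrarily small.
\qed\end{pf}

For example, Theorem~\ref{thm:sharp} applies to any concave modulus that equals $(\ln(1/t))^{-1/2}$ for small $t$.

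\section{Conclusions}
\label{sec:concl}

With the Li--Fukushima line search, the multipoint secant and interpolation methods converge globally and R-superlinearly for every continuously differentiable system that satisfies A1 and A3. For $n\ge2$, a concave modulus of continuity of the Jacobian guarantees Q-superlinear convergence if and only if it satisfies \eqref{cond}. When the Jacobian is Lipschitz continuous, the explicit bound \eqref{rate} holds from any start.

Two questions remain open. We do not know whether the factor $e^{64b^2}$ in Theorem~\ref{thm:rate} is necessary when $\sigma_1$ and $\sigma_2$ are small. Also, that theorem bounds the number of iterations that backtrack, but not the number of trial points within them, so a bound on function evaluations would need a further argument.

\end{document}
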